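\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage[margin=2.4cm]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Filt}{\mathcal{F}}
\newcommand{\plim}{\xrightarrow{p}}
\newcommand{\dlim}{\xrightarrow{d}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of Asymptotic Normality for\\ Non-Stationary Heavy Tailed Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Akashi, Fokianos and Hirukawa showed that the local self-weighted least absolute deviation estimator of a time-varying autoregression is asymptotically normal when the innovations have infinite variance. We give a short, self-contained proof. The estimator is located by evaluating its score at a single lattice point, and the Gaussian limit is read off from an exact identity for random signs. The argument needs no stable limit theory, ergodic theorem, martingale central limit theorem or uniform convergence. It also shows that the bandwidth conditions involving the tail of the innovations can be dropped, both for the estimator and for its multiplier bootstrap.

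\bigskip
\noindent
\textbf{AMS Subject Classification}: Primary 62G08; secondary 62M10\\
\textbf{Keywords}: heavy tails, least absolute deviations, local stationarity, monotone score, self-weighting.
\end{abstract}

\section{Introduction}

Many observed time series combine occasional very large values with dynamics that drift over time. Each feature has an established treatment. Drift is described by local stationarity \citep{Dahlhaus1997}, under which parameters are estimated from a window around the time of interest. Large values are controlled by self-weighting \citep{Ling2005}, which reduces the influence of observations with extreme regressors.

\citet{AFH}, hereafter AFH, brought the two together. Their main result, Theorem~1, states that a kernel-localized, self-weighted least absolute deviation (LAD) estimator of a time-varying autoregression is asymptotically normal for every tail index $\alpha\in(0,2)$. The purpose of this paper is to prove that theorem by elementary means.

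\subsection{Related work}

In stationary autoregressions with infinite variance, the unweighted LAD estimator has a non-standard limit \citep{DKL1992}. Weighting restores a normal limit; see \citet{Ling2005}, \citet{Pan2007} and \citet{ZhuLing2015}. Outside stationarity, \citet{She2025} study self-weighted quantile regression with constant coefficients and time-varying noise. They rely, as we do, on a fractional moment and on the boundedness of the weighted regressors. \citet{Gao2026} treat time-varying quantile autoregressions with finite fourth moments. Both papers proceed by expanding the objective function. Local laws of large numbers, of which our Proposition~\ref{prop:lln} is an elementary relative, are given by \citet{DSR2006} and \citet{DRW2019}.

The only earlier proof of the theorem that we know is that of AFH. They expand the objective function by the identity of \citet{Knight1998} and compare each term with a stationary counterpart, bounding the errors by the stable limit theorems of \citet{DavisResnick1985}. The stationary terms are handled by a weighted ergodic theorem of \citet{DSR2006} and the martingale central limit theorem of \citet{McLeish1974}. The convexity lemma \citep{AndersenGill1982,Pollard1991} makes the expansion locally uniform, and convergence of the minimizers follows; see \citet{HjortPollard1993} for this method.

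The devices used below also have a history. Monotonicity of a score has long served to establish asymptotic linearity; see \citet{Jureckova1977}, \citet{Brown1985}, \citet{Ritov1987} and \citet{Niemiro1992}. Describing a solution through inequalities at other points is due to \citet{Minty1962}. Rounding a random argument to a lattice, so that pointwise convergence suffices, is Le Cam's discretization device; see \citet{Kreiss1987} for its use in time series. Our Gaussian limit is an instance of the product method of \citet{SalemZygmund1947} and \citet{McLeish1974}, which is particularly short for random signs.

\subsection{Contribution and outline}

The proof is simpler for three reasons.
\begin{enumerate}
\item \emph{The score is never replaced by a stationary one.} Its coefficients are bounded and depend only on the past, and the signs of the innovations are fair coin tosses. Stationarity is therefore needed only to identify the limits of two averages of bounded functions, for which no rate of approximation is required. This removes the stable limit theory and the bandwidth conditions that come with it.
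\item \emph{The objective function is never expanded.} One conditional mean and one variance bound linearize the score at a fixed argument.
\item \emph{No uniform convergence is needed.} Lemma~\ref{lem:point} passes from fixed arguments to the estimator by testing a single point. It takes the place of both the convexity lemma and the argument for convergence of minimizers.
\end{enumerate}
The tools required for Theorem~\ref{thm:main} are Markov's and Chebyshev's inequalities, bounded convergence, Slutsky's lemma and L\'evy's continuity theorem.

Section~\ref{sec:ma} introduces the processes and states a local law of large numbers. Section~\ref{sec:est} states the main theorem, compares its hypotheses with those of AFH, and adds the corresponding bootstrap result. All proofs are in the Appendix.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $0_p$ for the origin of $\R^p$, and $\plim$ and $\dlim$ for convergence in probability and in distribution as $T\to\infty$. We set $\sign(0)=0$. A point $u_0\in(0,1)$ is fixed throughout, and $t_0=\lfloor u_0T\rfloor$.

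\section{Local averages of time-varying MA($\infty$) models with heavy-tailed innovations}
\label{sec:ma}

Consider a time-varying moving average and its stationary counterpart at $u_0$,
\begin{align}
Y_{t,T}=\sum_{j=0}^\infty\psi_{j,t,T}\,\epsilon_{t-j}\quad(1\le t\le T),
\qquad
Y_t(u_0)=\sum_{j=0}^\infty\psi_j(u_0)\,\epsilon_{t-j}\quad(t\in\Z).
\label{eq:ma}
\end{align}

\begin{assumption}\label{ass:1}
The variables $\{\epsilon_t:t\in\Z\}$ are i.i.d.\ with median zero, and $\E|\epsilon_1|^\delta<\infty$ for some $\delta\in(0,1]$.
\end{assumption}

\begin{assumption}\label{ass:2}
There are positive constants $C_0$ and $l_j$, with $\sum_{j\ge0}l_j^{-\delta}<\infty$ for the same $\delta$, such that for all $j$, $t$ and $T$,
\[
|\psi_j(u_0)|\le\frac{C_0}{l_j},
\qquad
|\psi_{j,t,T}-\psi_j(u_0)|\le\frac{C_0}{l_j}\left(\left|\frac tT-u_0\right|+\frac1T\right).
\]
\end{assumption}

Since $x\mapsto x^\delta$ is subadditive on $[0,\infty)$, both series in \eqref{eq:ma} converge absolutely almost surely. Put $X_{t-1,T}=(Y_{t-1,T},\dots,Y_{t-p,T})^\top$ and $X_{t-1}(u_0)=(Y_{t-1}(u_0),\dots,Y_{t-p}(u_0))^\top$. The self-weights are $w_{t-1,T}=g(X_{t-1,T})$ and $w_{t-1}(u_0)=g(X_{t-1}(u_0))$, with $g$ as follows.

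\begin{assumption}\label{ass:3}
The function $g:\R^p\to[0,\infty)$ is continuous and $\sup_xg(x)(1+\|x\|^3)<\infty$.
\end{assumption}

These conditions follow from Assumptions 1--3 of AFH. There the tail of $|\epsilon_1|$ is regularly varying with index $-\alpha$, and $\sum_jl_j^{-\delta}<\infty$ for some $\delta<\min\{1,\alpha\}$, so the moment of that order is finite. Our bound on $\psi_{j,t,T}-\psi_j(u_0)$ is the sum of the two bounds in their Assumption~2(ii). Their weight function is in addition differentiable, with a condition on its derivative.

The next result is our only use of local stationarity. It is proved in the Appendix.

\begin{proposition}\label{prop:lln}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $h\to0$ and $Th\to\infty$. If $\phi:\R^p\to\R$ is bounded and uniformly continuous, and $G:\R\to\R$ is bounded, compactly supported and Riemann integrable, then
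\[
\frac1{Th}\sum_{t=p+1}^TG\left(\frac{t-t_0}{Th}\right)\phi(X_{t-1,T})
\plim\E\,\phi(X_0(u_0))\int G(x)\,dx .
\]
\end{proposition}

\section{Estimation for heavy-tailed tvAR($p$) models}
\label{sec:est}

From now on the process $Y_{t,T}$ in \eqref{eq:ma} satisfies the time-varying autoregression
\begin{align}
Y_{t,T}=\beta(t/T)^\top X_{t-1,T}+\epsilon_t\qquad(p<t\le T),
\label{eq:ar}
\end{align}
where $\beta:[0,1]\to\R^p$ is Lipschitz. This is the model of AFH; the Lipschitz condition is part of their Proposition~2, by which they construct the process.

\subsection{The local self-weighted estimator}

Given a kernel $K$ and a bandwidth $h$, let $\hat\beta_T(u_0)$ be any measurable minimizer over $b\in\R^p$ of
\begin{align}
\sum_{t=p+1}^TK\left(\frac{t-t_0}{Th}\right)w_{t-1,T}\,\bigl|Y_{t,T}-b^\top X_{t-1,T}\bigr|.
\label{eq:crit}
\end{align}
The minimizer need not be unique.

\subsection{Asymptotic normality}

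\begin{assumption}\label{ass:4}
(i) $\epsilon_1$ has a density $f$ such that $f(0)>0$ and both $f$ and $f'$ are bounded.
(ii) The matrix $\Sigma(u_0)=\E[w_0(u_0)X_0(u_0)X_0(u_0)^\top]$ is non-singular.
(iii) $K$ is a bounded, Riemann integrable probability density that vanishes outside an interval $[-C_K,C_K]$.
\end{assumption}

Write $\Omega(u_0)=\E[w_0^2(u_0)X_0(u_0)X_0(u_0)^\top]$ and $\kappa_2=\int K^2(x)\,dx$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:ar}, let Assumptions~\ref{ass:1}--\ref{ass:4} hold, and let $Th\to\infty$ and $Th^3\to0$. Then
\begin{align}
\sqrt{Th}\,\bigl[\hat\beta_T(u_0)-\beta(u_0)\bigr]
\dlim N\left(0_p,\ \frac{\kappa_2}{4f^2(0)}\Sigma^{-1}(u_0)\Omega(u_0)\Sigma^{-1}(u_0)\right).
\label{eq:limit}
\end{align}
\end{theorem}

\begin{remark}
Assumption~\ref{ass:4} is Assumption~5 of AFH, without the symmetry of $K$ or the non-singularity of $\Omega(u_0)$, and with the meaning of ``kernel'' written out. Their proof uses the same conventions. It needs $K\ge0$ for the convexity of \eqref{eq:crit}, and it needs the Riemann sums of $K$ and $K^2$ to tend to $1$ and $\kappa_2$. Thus Theorem~\ref{thm:main} contains their Theorem~1. Their rescaled objective function leaves out the contribution of $\beta(t/T)-\beta(u_0)$ to the residuals. We keep this term, which is $r_t$ in \eqref{eq:shift}; it is the reason for the condition $Th^3\to0$.
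\end{remark}

\begin{remark}
AFH further require, in their Assumption~4, that
\[
\frac hT\,a_{\lfloor Th\rfloor}^2\to0
\quad\text{and}\quad
Th^3\,b_{\lfloor Th\rfloor}^2\to0,
\]
where $a_k$ is the $(1-1/k)$-quantile of $|\epsilon_1|$ and $b_k=\E[|\epsilon_1|;\,|\epsilon_1|\le a_k]$. Theorem~\ref{thm:main} needs neither condition. If $P(|\epsilon_1|>x)\sim cx^{-\alpha}$, the first one forces $\sqrt{Th}=o(T^{\alpha/(2+\alpha)})$, which is $o(T^{1/5})$ for $\alpha=1/2$. Here every divergent rate $\sqrt{Th}=o(T^{1/3})$ is allowed, whatever the tail index.
\end{remark}

\subsection{The multiplier bootstrap}

Let $\{z_t\}$ be positive i.i.d.\ variables with mean one and variance one, independent of the innovations. Following \citet{ZhuLing2015} and AFH, define $\hat\beta_T^*(u_0)$ by minimizing \eqref{eq:crit} with its $t$th term multiplied by $z_t$. The same argument gives Theorem~2 of AFH without its additional condition $ha_{\lfloor Th\rfloor}\to0$.

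\begin{theorem}\label{thm:boot}
Let the assumptions of Theorem~\ref{thm:main} hold, and let $Z$ have the normal law in \eqref{eq:limit}. Let $\mathcal G_T$ be any sub-$\sigma$-field of $\sigma(\epsilon_t:t\in\Z)$, such as the one generated by the data or by $Y_1(u_0),\dots,Y_T(u_0)$. Then, for every bounded Lipschitz function $H:\R^p\to\R$,
\[
\E\Bigl[H\Bigl(\sqrt{Th}\,\bigl[\hat\beta_T^*(u_0)-\hat\beta_T(u_0)\bigr]\Bigr)\Bigm|\mathcal G_T\Bigr]\plim\E H(Z).
\]
\end{theorem}

\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{subsection}{0}
\section*{Appendix}

Put $n=Th$, which need not be an integer, and $\Filt_t=\sigma(\epsilon_s:s\le t)$. We take $T$ large. The letter $C$ and the $O(\cdot)$ symbols involve only non-random constants that do not depend on $t$ or $T$.

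\subsection{A test point lemma}

\begin{lemma}\label{lem:point}
Let $A$ be a non-singular $p\times p$ matrix. Let $\hat v_T$, $W_T$ and $S_T(v)$, $v\in\R^p$, be random vectors in $\R^p$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $(\hat v_T-v)^\top S_T(v)\le0$ for all $v$;
\item $R_T(v):=S_T(v)+W_T-Av\plim0_p$ for each fixed $v$;
\item $W_T=O_p(1)$.
\end{enumerate}
Then $\Delta_T:=\hat v_T-A^{-1}W_T\plim0_p$.
\end{lemma}

\begin{proof}
We apply (a) at a point where $S_T$ is small and points roughly along $\Delta_T$. Fix $\eta>0$ and write $\Delta_T=\|\Delta_T\|d_T$ with $\|d_T\|=1$, taking a fixed unit vector if $\Delta_T=0_p$. Round $W_T+3\eta d_T$ coordinatewise to a point $y_T$ of the lattice $\Lambda=(\eta/\sqrt p)\Z^p$, so that $\|y_T-W_T-3\eta d_T\|\le\eta$. Put $v_T=A^{-1}y_T$. For every $M>0$,
\[
P(\|R_T(v_T)\|>\eta)\le P(\|W_T\|>M)+\sum_{y\in\Lambda,\ \|y\|\le M+4\eta}P(\|R_T(A^{-1}y)\|>\eta).
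\]
The sum is finite, so (b) and (c) show that $\|R_T(v_T)\|\le\eta$ with probability tending to one. On that event $S_T(v_T)=y_T-W_T+R_T(v_T)$ lies within $2\eta$ of $3\eta d_T$. Hence, using (a) for the middle inequality,
\[
\eta\|\Delta_T\|\le\Delta_T^\top S_T(v_T)\le(v_T-A^{-1}W_T)^\top S_T(v_T)\le4\eta\|A^{-1}\|\cdot5\eta .
\]
Thus $P(\|\Delta_T\|\le20\|A^{-1}\|\eta)\to1$ for every $\eta>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lln}}

\begin{proof}
Let $m=\lfloor\sqrt n\rfloor$, $\tilde Y_s=\sum_{j=0}^m\psi_j(u_0)\epsilon_{s-j}$ and $\tilde X_{t-1}=(\tilde Y_{t-1},\dots,\tilde Y_{t-p})^\top$. The average has $O(n)$ non-zero terms, and these involve only $Y_{s,T}$ with $|s/T-u_0|+1/T\le Ch$. For such $s$, subadditivity of $x^\delta$ and Assumptions~\ref{ass:1} and~\ref{ass:2} give
\[
\E|Y_{s,T}-\tilde Y_s|^\delta+\E|Y_s(u_0)-\tilde Y_s|^\delta\le C\Bigl(h^\delta+\sum_{j>m}l_j^{-\delta}\Bigr)\to0 .
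\]
As $\phi$ is bounded and uniformly continuous, Markov's inequality yields $\E|\phi(X_{t-1,T})-\phi(\tilde X_{t-1})|\to0$ uniformly over these terms, and also $\E\phi(\tilde X_0)\to\E\phi(X_0(u_0))$. We may therefore replace $X_{t-1,T}$ by $\tilde X_{t-1}$. The mean of the new average is $\E\phi(\tilde X_0)$ times a Riemann sum for $\int G$, so it tends to the stated limit. Its terms are bounded, and any two at distance $m+p$ or more are independent, so its variance is $O((m+p)/n)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We have $h^2=Th^3/n\to0$. All sums and products run over the $O(n)$ integers $t$ with $|t-t_0|\le C_Kn$, which lie in $\{p+1,\dots,T\}$. Define the $\Filt_{t-1}$-measurable vectors
\[
x_t=X_{t-1,T},\qquad \xi_t=K\left(\frac{t-t_0}n\right)g(x_t)\,x_t .
\]
Assumption~\ref{ass:3} gives $\|\xi_t\|(1+\|x_t\|)^2\le C$. It also shows that the entries of $g(x)xx^\top$ and $g^2(x)xx^\top$ are continuous and vanish at infinity, hence are bounded and uniformly continuous. By Proposition~\ref{prop:lln} with $G=K$ and $G=K^2$,
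\begin{align}
\frac1n\sum_t\xi_tx_t^\top\plim\Sigma(u_0),\qquad\frac1n\sum_t\xi_t\xi_t^\top\plim\kappa_2\Omega(u_0).
\label{eq:lln}
\end{align}
By \eqref{eq:ar}, the residual at $b=\beta(u_0)+v/\sqrt n$ is $\epsilon_t-s_t(v)$, where
\begin{align}
s_t(v)=\frac{(v+r_t)^\top x_t}{\sqrt n},\qquad r_t=\sqrt n\,[\beta(u_0)-\beta(t/T)],\qquad\max_t\|r_t\|\le C\sqrt{Th^3}\to0 .
\label{eq:shift}
\end{align}
We check the conditions of Lemma~\ref{lem:point} for $\hat v_T=\sqrt n\,[\hat\beta_T(u_0)-\beta(u_0)]$, $A=2f(0)\Sigma(u_0)$ and
\[
S_T(v)=\frac1{\sqrt n}\sum_t\xi_t\sign(s_t(v)-\epsilon_t),\qquad W_T=\frac1{\sqrt n}\sum_t\xi_t\sign(\epsilon_t).
\]

\medskip\noindent
\emph{Condition (a).} Let $L_T(v)$ be the value of \eqref{eq:crit} at $b=\beta(u_0)+v/\sqrt n$. The weights are non-negative, so applying $\sign(y)(y'-y)\le|y'|-|y|$ to each term gives
\[
(\hat v_T-v)^\top S_T(v)\le L_T(\hat v_T)-L_T(v)\le0 .
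\]

\medskip\noindent
\emph{Condition (b).} Fix $v$, write $s_t=s_t(v)$, and let $D_t=\sign(s_t-\epsilon_t)+\sign(\epsilon_t)$. Then $S_T(v)+W_T=n^{-1/2}\sum_t\xi_tD_t$. We have $|D_t|\le2$, and $D_t=0$ unless $\epsilon_t$ lies between $0$ and $s_t$. The distribution function $F$ of $\epsilon_t$ has $F(0)=1/2$, so Assumption~\ref{ass:4}(i) gives
\[
\mu_t:=\E[D_t\mid\Filt_{t-1}]=2F(s_t)-1=2f(0)s_t+O(s_t^2),\qquad\E[D_t^2\mid\Filt_{t-1}]\le C|s_t| .
\]
The vectors $\xi_t(D_t-\mu_t)$ are orthogonal, and $|s_t|\le C\|x_t\|/\sqrt n$. Therefore
\begin{align}
\E\Bigl\|\frac1{\sqrt n}\sum_t\xi_t(D_t-\mu_t)\Bigr\|^2\le\frac1n\sum_t\E\bigl[\|\xi_t\|^2D_t^2\bigr]\le\frac C{\sqrt n}\to0,
\label{eq:var}
\end{align}
while, by \eqref{eq:lln} and \eqref{eq:shift},
\[
\frac1{\sqrt n}\sum_t\xi_t\mu_t=\frac{2f(0)}n\sum_t\xi_tx_t^\top(v+r_t)+O(n^{-1/2})\plim Av .
\]

\medskip\noindent
\emph{Condition (c) and the limit law.} Fix $c\in\R^p$ and put $\theta_t=c^\top\xi_t/\sqrt n$. Since $|\theta_t|\le C/\sqrt n$ and $\log\cos\theta=-\theta^2/2+O(\theta^4)$ near zero, \eqref{eq:lln} gives
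\[
\Pi_T:=\prod_t\cos\theta_t=\exp\Bigl\{-\frac12\sum_t\theta_t^2+O(1/n)\Bigr\}\plim\lambda:=\exp\Bigl\{-\frac{\kappa_2}2c^\top\Omega(u_0)c\Bigr\},
\]
and $1/\Pi_T\le C$. Given $\Filt_{t-1}$, the sign of $\epsilon_t$ is $\pm1$ with equal probabilities, so $e^{i\theta_t\sign(\epsilon_t)}/\cos\theta_t$ has conditional mean one. Successive conditioning yields the identity $\E[e^{ic^\top W_T}/\Pi_T]=1$. By bounded convergence,
\[
\bigl|\E e^{ic^\top W_T}-\lambda\bigr|=\Bigl|\E\Bigl[e^{ic^\top W_T}\Bigl(1-\frac\lambda{\Pi_T}\Bigr)\Bigr]\Bigr|\le\E\Bigl|1-\frac\lambda{\Pi_T}\Bigr|\to0 .
\]
Thus $W_T\dlim N(0_p,\kappa_2\Omega(u_0))$, and in particular (c) holds.

\medskip
Lemma~\ref{lem:point} now gives $\hat v_T=[2f(0)\Sigma(u_0)]^{-1}W_T+o_p(1)$, and \eqref{eq:limit} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boot}}

\begin{proof}
Let $\hat v_T^*=\sqrt n\,[\hat\beta_T^*(u_0)-\beta(u_0)]$, and define $S_T^*$ and $W_T^*$ with $z_t\xi_t$ in place of $\xi_t$. Condition (a) holds as before because $z_t>0$. The difference between $S_T^*(v)+W_T^*$ and $S_T(v)+W_T$ is $n^{-1/2}\sum_t(z_t-1)\xi_tD_t$. Its second moment is the middle term of \eqref{eq:var}, so (b) holds. Condition (c) holds because
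\[
U_T:=W_T^*-W_T=\frac1{\sqrt n}\sum_t(z_t-1)\,\xi_t\sign(\epsilon_t)
\]
has bounded second moment. Lemma~\ref{lem:point} therefore gives $\hat v_T^*-\hat v_T=A^{-1}U_T+o_p(1)$.

Given $\Filt_\infty=\sigma(\epsilon_t:t\in\Z)$, the vector $U_T$ is a linear combination of $O(n)$ standardized i.i.d.\ variables with coefficients of norm $O(n^{-1/2})$, so Lindeberg's condition holds. Its conditional covariance is $n^{-1}\sum_t\xi_t\xi_t^\top$. By \eqref{eq:lln}, every subsequence has a further subsequence along which this matrix tends to $\kappa_2\Omega(u_0)$ almost surely. Along the latter, the Lindeberg--Feller theorem gives $\E[H(A^{-1}U_T)\mid\Filt_\infty]\to\E H(Z)$ almost surely. Since $H$ is bounded, the whole sequence converges in $L^1$. Since $H$ is also Lipschitz, $\E|H(\hat v_T^*-\hat v_T)-H(A^{-1}U_T)|\to0$. Conditioning on $\mathcal G_T$ preserves convergence in $L^1$, which proves the theorem.
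\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Akashi, Fokianos and Hirukawa(2022)]{AFH}
Akashi, F., Fokianos, K. and Hirukawa, J. (2022). Inference for non-stationary heavy tailed time series. arXiv:2212.11253. Numbering refers to the revised version of 2026.

\bibitem[Andersen and Gill(1982)]{AndersenGill1982}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

\bibitem[Brown(1985)]{Brown1985}
Brown, B.~M. (1985). Multiparameter linearization theorems. \emph{J. Roy. Statist. Soc. B} 47, 323--331.

\bibitem[Dahlhaus(1997)]{Dahlhaus1997}
Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.

\bibitem[Dahlhaus et~al.(2019)]{DRW2019}
Dahlhaus, R., Richter, S. and Wu, W.~B. (2019). Towards a general theory for nonlinear locally stationary processes. \emph{Bernoulli} 25, 1013--1044.

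\bibitem[Dahlhaus and Subba~Rao(2006)]{DSR2006}
Dahlhaus, R. and Subba~Rao, S. (2006). Statistical inference for time-varying ARCH processes. \emph{Ann. Statist.} 34, 1075--1114.

\bibitem[Davis et~al.(1992)]{DKL1992}
Davis, R.~A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.

\bibitem[Davis and Resnick(1985)]{DavisResnick1985}
Davis, R.~A. and Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.} 13, 179--195.

\bibitem[Gao et~al.(2026)]{Gao2026}
Gao, J., Liu, F. and Peng, B. (2026). Time-varying quantile VAR models: estimation and inference. arXiv:2610.36634.

\bibitem[Hjort and Pollard(1993)]{HjortPollard1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

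\bibitem[Jure\v{c}kov\'a(1977)]{Jureckova1977}
Jure\v{c}kov\'a, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. \emph{Ann. Statist.} 5, 464--472.

\bibitem[Knight(1998)]{Knight1998}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.

\bibitem[Kreiss(1987)]{Kreiss1987}
Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

\bibitem[Ling(2005)]{Ling2005}
Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. Roy. Statist. Soc. B} 67, 381--393.

\bibitem[McLeish(1974)]{McLeish1974}
McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

\bibitem[Minty(1962)]{Minty1962}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.

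\bibitem[Niemiro(1992)]{Niemiro1992}
Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. \emph{Ann. Statist.} 20, 1514--1533.

\bibitem[Pan et~al.(2007)]{Pan2007}
Pan, J., Wang, H. and Yao, Q. (2007). Weighted least absolute deviations estimation for ARMA models with infinite variance. \emph{Econometric Theory} 23, 852--879.

\bibitem[Pollard(1991)]{Pollard1991}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Ritov(1987)]{Ritov1987}
Ritov, Y. (1987). Tightness of monotone random fields. \emph{J. Roy. Statist. Soc. B} 49, 331--333.

\bibitem[Salem and Zygmund(1947)]{SalemZygmund1947}
Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. \emph{Proc. Nat. Acad. Sci. USA} 33, 333--338.

\bibitem[She et~al.(2025)]{She2025}
She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with general non-zero median noises. arXiv:2506.11509.

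\bibitem[Zhu and Ling(2015)]{ZhuLing2015}
Zhu, K. and Ling, S. (2015). LADE-based inference for ARMA models with unspecified and heavy-tailed heteroscedastic noises. \emph{J. Amer. Statist. Assoc.} 110, 784--794.

\end{thebibliography}

\end{document}
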